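# Sharp conditions on prescribed vanishing step-sizes in an inertial Mann-type Tseng method for pseudo-monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the inertial Mann-type Tseng method in a 2-uniformly convex and uniformly smooth Banach space, with Mann weights $\alpha_n$ and prescribed nonincreasing step-sizes $\lambda_n\to0$. Consider a solvable variational inequality whose operator is pseudo-monotone, sequentially weakly continuous and $\nu$-Hölder, $0<\nu<1$. We prove strong convergence to the minimum-norm solution when
$$\lambda_n^{2/(1-\nu)}=o(\alpha_n)\quad\text{and}\quad\alpha_n=o(\lambda_n^2).$$
In every such space of dimension at least three, the same two relations between partial sums are necessary for convergence on the whole class, as examples with zero inertia show. The conditions are therefore exact whenever the two ratios have limits, and they do not depend on the geometry of the space. Both results extend to arbitrary moduli of continuity. One schedule serves all Hölder exponents, but no schedule of this kind serves all uniformly continuous pseudo-monotone operators in dimension at least three. For monotone operators, with constant inertia and relaxation, such a schedule does exist.

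**Keywords** Banach space · Strong convergence · Variational inequality problem · Pseudo-monotone mapping · Vanishing step-size · Minimum-norm solution

## 1 Introduction

Let $E$ be a real Banach space, $C\subset E$ a nonempty closed convex set and $\mathcal F:E\to E^*$ an operator. The *variational inequality problem* (VIP) asks for $x\in C$ with
$$\langle y-x,\mathcal Fx\rangle\ge0,\quad\forall y\in C.\tag{1}$$
Its solution set is written $S$.

In a Hilbert space, Tseng's variant [19] of the extragradient method [10] reads
$$y_n=P_C(x_n-\lambda\mathcal Fx_n),\qquad x_{n+1}=y_n-\lambda(\mathcal Fy_n-\mathcal Fx_n).\tag{2}$$
Thong and Vuong [18] treated it for pseudo-monotone operators, and Shehu [13] for monotone operators in Banach spaces. Sunthrayuth, Muangchoo, Jolaoso and Oyewole [16] combined it with inertia and a Mann step:
$$\begin{cases}w_n=J^{-1}(Jx_n+\theta_n(Jx_{n-1}-Jx_n)),\\ y_n=\Pi_CJ^{-1}(Jw_n-\lambda_n\mathcal Fw_n),\\ x_{n+1}=J^{-1}\big((1-\alpha_n-\beta_n)Jw_n+\beta_n(Jy_n-\lambda_n(\mathcal Fy_n-\mathcal Fw_n))\big).\end{cases}\tag{3}$$
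Here $J$ is the duality mapping and $\Pi_C$ is the generalized projection. The weights $\alpha_n\to0$ pull the iterates towards the origin in order to select the minimum-norm solution.

The step-sizes in [16] are bounded and satisfy $\lambda_{n+1}\le\mu\|w_n-y_n\|/\|\mathcal Fw_n-\mathcal Fy_n\|$. The analysis needs $\inf_n\lambda_n>0$, and [16, Lemma 3.7] asserts this bound for all uniformly continuous operators. That bound is in general incompatible with convergence. Indeed, take $\mathcal Fx=\operatorname{sgn}(x-1)|x-1|^{1/2}$ on $C=\mathbb R$. If $w_n\to1$ and $w_n\ne1$, then
$$\lambda_{n+1}\le2\mu\max\{|w_n-1|,|y_n-1|\}^{1/2}\to0.$$
Outside the Lipschitz class, scheme (3) thus involves two competing sequences that tend to zero. This suggests the following question.

> If the step-sizes must vanish anyway, can they be fixed in advance? Which pairs $(\alpha_n,\lambda_n)$ make (3) converge for all pseudo-monotone operators with a given modulus of continuity, and how does the answer depend on $E$?

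For monotone operators, prescribed vanishing steps go back to the iterative regularization of Bakushinskii and Polyak [3] and Bruck [4]; see also [2]. In the present notation, its usual conditions include $\lambda_n^2=o(\alpha_n)$ and $\alpha_n=o(\lambda_n)$. For pseudo-monotone operators in finite dimensions, exact solutions of the regularized problems still converge to the minimum-norm solution [17].

Dang and Lan [7] estimated residuals of extragradient methods for Hölder operators under generalized monotonicity. The error term $\lambda_n^{2/(1-\nu)}$ is familiar from that analysis. Hsieh et al. [9] observed that extragradient iterates can cycle when the steps are square summable. Recent methods for operators without a global Lipschitz constant [12, 15, 22] concern the monotone case.

The closest threshold result known to us is due to Sulaver [14]. It concerns a Hilbert space viscosity iteration that composes a monotone resolvent of parameter $r_n$ with a second mapping, and shows that $\alpha_n=o(r_n^2)$ is sufficient and sharp. The example proving sharpness relies on the second mapping. In (3) there is a single operator, and we show that the quadratic threshold is absent when this operator is monotone.

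For pseudo-monotone, sequentially weakly continuous, $\nu$-Hölder operators and nonincreasing steps, our answer is the two-sided condition
$$\lambda_n^{2/(1-\nu)}=o(\alpha_n),\qquad\alpha_n=o(\lambda_n^2).\tag{4}$$
It is sufficient in every 2-uniformly convex and uniformly smooth space (Theorem 3.4). If the two ratios have limits and $\dim E\ge3$, it is also necessary for convergence on all such problems with all permitted $\beta_n$ and $\theta_n$ (Corollary 3.8). The counterexamples use $\theta_n=0$. In particular, the classical regime $\lambda_n^2=o(\alpha_n)$ lies entirely in the region of failure. For the class of all uniformly continuous pseudo-monotone operators, the two necessary conditions cannot be met together (Corollary 3.9).

Section 2 collects the tools. Section 3 proves sufficiency and then necessity, and Section 4 works out particular schedules and operators.

## 2 Preliminaries

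Throughout, $E$ is a real 2-uniformly convex and uniformly smooth Banach space. The normalized duality mapping $J:E\to E^*$ is then a homogeneous homeomorphism. Put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2\ge(\|x\|-\|y\|)^2.$$

**Lemma 2.1** ([21]; see also [16, Lemmas 2.1 and 2.3]) *There are $c,\kappa>0$ such that, for all $x,y\in E$ and $u,v\in E^*$,*
$$\phi(x,y)\ge c\|x-y\|^2,\qquad\|u-v\|^2\le\|u\|^2-2\langle J^{-1}u,v\rangle+\kappa\|v\|^2.$$

Since $\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle$, the mapping $J^{-1}$ is Lipschitz with constant $1/c$. Two identities follow by expanding $\phi$. The first is
$$\phi(p,y)=\phi(p,w)-\phi(y,w)+2\langle p-y,Jw-Jy\rangle.\tag{5}$$
The second says that, if $Jx=\sum_it_iJv_i$ is a convex combination, then
$$\phi(p,x)=\sum_it_i\big(\phi(p,v_i)-\phi(x,v_i)\big).\tag{6}$$

The generalized projection $\Pi_Cx$ is the minimizer of $\phi(\cdot,x)$ on $C$.

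**Lemma 2.2** ([1]) *A point $y\in C$ equals $\Pi_Cx$ if and only if $\langle p-y,Jx-Jy\rangle\le0$ for all $p\in C$.*

The operator $\mathcal F$ is *pseudo-monotone* if $\langle y-x,\mathcal Fx\rangle\ge0$ implies $\langle y-x,\mathcal Fy\rangle\ge0$. The product of a monotone operator and a positive scalar function is pseudo-monotone.

**Lemma 2.3** ([11]) *If $\mathcal F$ is continuous and pseudo-monotone, then*
$$S=\{v\in C:\langle p-v,\mathcal Fp\rangle\ge0\ \text{ for all }p\in C\}.$$

Hence $S$ is closed and convex. When it is nonempty, we write $x^\dagger=\Pi_S(0)$ for its unique element of least norm.

A *modulus* is a bounded, continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Such a function is subadditive, and $\omega(t)/t$ is nonincreasing. Define
$$\varrho(\lambda)=\max\{t\ge0:t\le\lambda\omega(t)\},\qquad\lambda>0.$$

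**Lemma 2.4** *The function $\varrho$ has the following properties.*

(i) *$t\le\lambda\omega(t)$ if and only if $t\le\varrho(\lambda)$. Moreover, $\varrho(\lambda)=\lambda\omega(\varrho(\lambda))$ and $\lambda\omega(t)\le\max\{t,\varrho(\lambda)\}$.*

(ii) *$\varrho(K\lambda)\ge K\varrho(\lambda)$ for $K\ge1$. In particular, $\varrho$ is nondecreasing.*

(iii) *$\varrho(\lambda)=o(\lambda)$ as $\lambda\to0$.*

*Proof* Part (i) follows from the continuity of $\omega$ and the monotonicity of $\omega(t)$ and $\omega(t)/t$. If $t\le\lambda\omega(t)$, then $Kt\le K\lambda\omega(Kt)$, which gives (ii). Finally $\varrho(\lambda)\le\lambda\sup\omega$, so $\varrho(\lambda)/\lambda=\omega(\varrho(\lambda))\to0$. □

For the Hölder modulus $\omega_\nu(t)=\min\{t,2\}^\nu$ and $\lambda<1$, we have $\varrho(\lambda)=\lambda^{1/(1-\nu)}$ if $0<\nu<1$, and $\varrho(\lambda)=0$ if $\nu=1$.

## 3 Main results

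Fix a modulus $\omega$. The assumptions on the problem are as follows.

(A1) $C\subset E$ is nonempty, closed and convex.

(A2) $\mathcal F:E\to E^*$ is pseudo-monotone.

(A3) There is $L>0$ such that $\|\mathcal Fx-\mathcal Fy\|\le LR\,\omega(\|x-y\|/R)$ whenever $R\ge\max\{1,\|x\|,\|y\|\}$.

(A4) $\mathcal F$ is monotone, or is sequentially weakly continuous on $C$.

(A5) $S\ne\emptyset$.

The parameters obey three standing conditions.

(C1) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

(C2) $a\le\beta_n<1-\alpha_n$ and $0\le\theta_n\le b$, for some $a>0$ and $b<1$.

(C3) $\{\lambda_n\}$ is positive and nonincreasing, and $\lambda_n\to0$.

**Algorithm 1** Inertial Mann-type Tseng method with prescribed step-sizes

**Initialization:** Fix sequences satisfying (C1)–(C3) and points $x_0,x_1\in E$. Set $n=1$.

**Step 1.** Compute
$$w_n=J^{-1}((1-\theta_n)Jx_n+\theta_nJx_{n-1}),\qquad y_n=\Pi_CJ^{-1}(Jw_n-\lambda_n\mathcal Fw_n).$$

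**Step 2.** Compute
$$z_n=J^{-1}(Jy_n-\lambda_n(\mathcal Fy_n-\mathcal Fw_n)),\qquad x_{n+1}=J^{-1}((1-\alpha_n-\beta_n)Jw_n+\beta_nJz_n).$$
Increase $n$ by one and return to Step 1.

For a general modulus, condition (4) takes the following form.

(W1) $\alpha_n=o(\lambda_n^2)$.

(W2) $\varrho(M\lambda_n)^2=o(\alpha_n)$ for every $M>0$.

**Remark 1** By concavity, (A3) holds if $\|\mathcal Fx-\mathcal Fy\|\le L\omega(\|x-y\|)$ on $E$. Every $\nu$-Hölder operator satisfies (A3) with $\omega_\nu$, and every Lipschitz operator satisfies it with every modulus.

Every uniformly continuous operator satisfies (A3) with some modulus. Indeed, by [20], for each $\varepsilon>0$ there is $K_\varepsilon\ge1$ with $\|\mathcal Fx-\mathcal Fy\|\le\varepsilon+K_\varepsilon\|x-y\|$. One may take $\omega(t)=\inf_{\varepsilon>0}(\varepsilon+K_\varepsilon\min\{t,2\})$.

### 3.1 Sufficient conditions

For $p\in C$, put
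$$W_n(p)=(1-\theta_n)\phi(p,x_n)+\theta_n\phi(p,x_{n-1}),$$
$$D_n=\|x_n-w_n\|^2+\|w_n-y_n\|^2+\|y_n-x_{n+1}\|^2.$$

**Lemma 3.1** *Assume (A1)–(A5), (C1)–(C3) and (W2). Then $\{x_n\}$, $\{w_n\}$ and $\{y_n\}$ are bounded. Moreover, there are $\delta>0$, $n_0\in\mathbb N$ and $0\le\varepsilon_n\to0$ such that, for all $p\in C$ and $n\ge n_0$,*
$$\begin{aligned}\phi(p,x_{n+1})\le{}&(1-\alpha_n)W_n(p)+\alpha_n\big(\|p\|^2-\|x_{n+1}\|^2+\varepsilon_n\big)\\&-2\beta_n\lambda_n\langle y_n-p,\mathcal Fy_n\rangle-\delta D_n.\end{aligned}\tag{7}$$

*Proof* Let $r_n=\|w_n-y_n\|$ and $h_n=\lambda_n\|\mathcal Fw_n-\mathcal Fy_n\|$. Lemma 2.1 gives
$$\phi(p,z_n)\le\phi(p,y_n)-2\lambda_n\langle y_n-p,\mathcal Fy_n-\mathcal Fw_n\rangle+\kappa h_n^2.$$
By Lemma 2.2, $\langle p-y_n,Jw_n-Jy_n\rangle\le\lambda_n\langle p-y_n,\mathcal Fw_n\rangle$. Using (5), we obtain
$$\phi(p,z_n)\le\phi(p,w_n)-cr_n^2+\kappa h_n^2-2\lambda_n\langle y_n-p,\mathcal Fy_n\rangle.\tag{8}$$
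Apply (6) to $w_n$, and then to $x_{n+1}$ with the three points $w_n,z_n,0$. Discarding nonpositive terms gives
$$\phi(p,w_n)\le W_n(p)-(1-b)c\|x_n-w_n\|^2,\tag{9}$$
$$\begin{aligned}\phi(p,x_{n+1})\le{}&(1-\alpha_n-\beta_n)\phi(p,w_n)+\beta_n\big(\phi(p,z_n)-\phi(x_{n+1},z_n)\big)\\&+\alpha_n(\|p\|^2-\|x_{n+1}\|^2).\end{aligned}\tag{10}$$
Since $\|z_n-y_n\|\le h_n/c$, we also have
$$\phi(x_{n+1},z_n)\ge\tfrac c2\|x_{n+1}-y_n\|^2-h_n^2/c.\tag{11}$$

Choose $M$ with $2(\kappa+1/c)L^2/M^2\le c/2$, and put $\varrho_n=\varrho(M\lambda_n)$. For large $n$ we have $\varrho_n\le1$. Assumption (A3) with $R=1+\|w_n\|+r_n$ and Lemma 2.4(i) then yield
$$h_n\le\frac LM\max\{r_n,R\varrho_n\}\le\frac LM\big(r_n+(1+\|w_n\|)\varrho_n\big).$$
Hence
$$(\kappa+1/c)h_n^2\le\tfrac c2r_n^2+\tfrac c2(1+\|w_n\|)^2\varrho_n^2.$$
Combine this with (8)–(11) and $1-\alpha_n>\beta_n\ge a$. The result is (7) with
$$\delta=\tfrac12ac(1-b),\qquad\varepsilon_n=\tfrac c2(1+\|w_n\|)^2\varrho_n^2/\alpha_n.$$

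Now take $p=x^\dagger$, so that $\langle y_n-p,\mathcal Fy_n\rangle\ge0$ by Lemma 2.3. We have $(1+\|w_n\|)^2\le2(1+\|p\|)^2+2W_n(p)$. Therefore (W2) gives $\varepsilon_n\le1+W_n(p)/2$ for large $n$, and
$$\begin{aligned}\phi(p,x_{n+1})+\delta D_n&\le(1-\alpha_n/2)W_n(p)+\alpha_n(\|p\|^2+1)\\&\le\max\{\phi(p,x_n),\phi(p,x_{n-1}),2\|p\|^2+2\}.\end{aligned}$$
By induction, $\{x_n\}$ and $\{D_n\}$ are bounded. So are $\{w_n\}$ and $\{y_n\}$, and then $\varepsilon_n\to0$ by (W2). □

To absorb the inertia, we use the weights
$$\pi_n=\theta_n-\theta_n\theta_{n+1}+\theta_n\theta_{n+1}\theta_{n+2}-\cdots,$$
an instance of the absolute probability sequences of Markov chain theory. They satisfy $0\le\pi_n\le\theta_n$ and $\pi_n=\theta_n(1-\pi_{n+1})$. Set
$$q_n=1-\pi_{n+1}\in[1-b,1],\qquad A_n(p)=(1-\pi_n)\phi(p,x_n)+\pi_n\phi(p,x_{n-1}).$$
Then $W_n(p)\ge(1-b)A_n(p)$ and $A_{n+1}(p)-A_n(p)=q_n(\phi(p,x_{n+1})-W_n(p))$. Thus (7) becomes
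$$\begin{aligned}A_{n+1}(p)\le A_n(p)&+q_n\alpha_n\big(\|p\|^2-\|x_{n+1}\|^2+\varepsilon_n-W_n(p)\big)\\&-2q_n\beta_n\lambda_n\langle y_n-p,\mathcal Fy_n\rangle-\delta q_nD_n.\end{aligned}\tag{12}$$

We shall sum (12) over blocks. Given $n_0=m_1<m_2<\cdots$, write
$$I_j=\{m_j,\dots,m_{j+1}-1\},\qquad\gamma_j=\sum_{k\in I_j}\alpha_k.$$
If $\gamma_j\to0$, then (12) and the boundedness of the iterates give
$$\sup_j\sum_{k\in I_j}q_k\beta_k\lambda_k\langle y_k-p,\mathcal Fy_k\rangle<\infty\quad\text{for each }p\in C.\tag{13}$$

**Lemma 3.2** *Under the assumptions of Lemma 3.1, let $\gamma_j\to0$, and let $\mathcal N\subset\mathbb N$ satisfy $\sum_{j\in\mathcal N}\gamma_j<\infty$. Suppose that*
$$\limsup_j\frac1{\gamma_j}\sum_{k\in I_j}q_k\alpha_k\big(\|x^\dagger\|^2-\|x_{k+1}\|^2\big)\le0\tag{14}$$
*along every sequence $j\to\infty$ outside $\mathcal N$ on which $\sum_{k\in I_j}D_k=O(\gamma_j)$. Then $x_n\to x^\dagger$.*

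*Proof* Write $A_n=A_n(x^\dagger)$, $B_j=A_{m_j}$ and $K=\|x^\dagger\|^2+\sup_n\varepsilon_n$. By (12), $A_{n+1}\le A_n+K\alpha_n$. Fix $\eta\in(0,1)$. We claim that, for large $j\notin\mathcal N$,
$$B_{j+1}\ge\eta\quad\Longrightarrow\quad B_{j+1}\le B_j-\tfrac14(1-b)^2\eta\gamma_j.\tag{15}$$

If $(1-b)\delta\sum_{I_j}D_k\ge(K+1)\gamma_j$, then (12) gives $B_{j+1}\le B_j-\gamma_j$. Along the remaining indices, (14) applies. When $B_{j+1}\ge\eta$ and $j$ is large, we have $A_k\ge\eta-K\gamma_j\ge\eta/2$ on $I_j$. Hence
$$\sum_{k\in I_j}q_k\alpha_kW_k(x^\dagger)\ge\tfrac12(1-b)^2\eta\gamma_j.$$
Summing (12) over $I_j$ and using (14) and $\varepsilon_k\to0$ proves (15).

Since $\sum_{j\notin\mathcal N}\gamma_j=\infty$ and $\sum_{j\in\mathcal N}\gamma_j<\infty$, it follows that $B_j<\eta$ infinitely often. For all large $j$ we also have
$$B_{j+1}\le\max\{\eta,B_j\}+K\gamma_j\mathbf 1_{\mathcal N}(j).$$
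Therefore $\limsup_jB_j\le\eta$, and so $B_j\to0$. Finally, $(1-b)c\|x_k-x^\dagger\|^2\le A_k\le B_j+K\gamma_j$ for $k\in I_j$. □

The next lemma is a standard step in the analysis of pseudo-monotone problems; compare [18] and [16, Lemma 3.3].

**Lemma 3.3** *Assume (A1)–(A5). Let $\{v_j\}\subset C$ be bounded, with $\limsup_j\langle v_j-p,\mathcal Fv_j\rangle\le0$ for every $p\in C$. Then every weak cluster point of $\{v_j\}$ lies in $S$. In particular, $\liminf_j\|v_j\|\ge\|x^\dagger\|$.*

*Proof* Pass to a subsequence with $v_j\rightharpoonup v\in C$, and fix $p\in C$. If $\mathcal F$ is monotone, then $\langle v_j-p,\mathcal Fp\rangle\le\langle v_j-p,\mathcal Fv_j\rangle$, and Lemma 2.3 gives $v\in S$.

Suppose that $\mathcal F$ is sequentially weakly continuous on $C$. If $\mathcal Fv=0$, then $v\in S$. Otherwise choose $h\in E$ with $\langle h,\mathcal Fv\rangle=1$. For each $t>0$ and all large $j$, we have $\langle p+th-v_j,\mathcal Fv_j\rangle>0$, and hence
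$$\langle p+th-v_j,\mathcal F(p+th)\rangle\ge0.$$
Letting $j\to\infty$ and then $t\to0$ gives $\langle p-v,\mathcal Fp\rangle\ge0$, so $v\in S$. The last assertion follows from reflexivity and the weak lower semicontinuity of the norm. □

We can now prove the convergence theorem.

**Theorem 3.4** *Assume (A1)–(A5), (C1)–(C3), (W1) and (W2). Then the sequence $\{x_n\}$ generated by Algorithm 1 converges strongly to $x^\dagger$.*

*Proof* Define the blocks recursively by
$$T_j=\Big(\sup_{k\ge m_j}\frac{\alpha_k}{\lambda_k^2}\Big)^{-1/4},\qquad|I_j|=\lceil T_j/\lambda_{m_j}\rceil.$$
By (W1), $T_j\to\infty$. Since $\gamma_j\le T_j^{-4}|I_j|\lambda_{m_j}^2$ and $|I_j|\lambda_{m_j}\le T_j+\lambda_1$, we have
$$|I_j|\gamma_j\to0,\qquad\gamma_j=O(\lambda_{m_j}).\tag{16}$$
Let $\mathcal N=\{j:\lambda_{m_{j+1}}<\lambda_{m_j}/2\}$. For $j\in\mathcal N$ we have $\lambda_{m_j}\le2(\lambda_{m_j}-\lambda_{m_{j+1}})$, so $\sum_{j\in\mathcal N}\gamma_j<\infty$. For $j\notin\mathcal N$,
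$$\sum_{k\in I_j}q_k\beta_k\lambda_k\ge\tfrac12a(1-b)T_j\to\infty.\tag{17}$$

Consider a sequence of indices $j\notin\mathcal N$ on which $\sum_{I_j}D_k=O(\gamma_j)$. By the Cauchy–Schwarz inequality and (16),
$$\sum_{k\in I_j}\big(\|x_k-w_k\|+\|w_k-y_k\|+\|y_k-x_{k+1}\|\big)\le\Big(3|I_j|\sum_{k\in I_j}D_k\Big)^{1/2}\to0.$$
Thus all the points $y_k$ and $x_{k+1}$ with $k\in I_j$ lie within $o(1)$ of $v_j:=y_{m_j}$.

By (A3), $\mathcal F$ is bounded and uniformly continuous on bounded sets. For fixed $p\in C$, it follows that
$$\langle y_k-p,\mathcal Fy_k\rangle=\langle v_j-p,\mathcal Fv_j\rangle+o(1)$$
uniformly in $k\in I_j$. Together with (13) and (17), this gives $\limsup_j\langle v_j-p,\mathcal Fv_j\rangle\le0$. Lemma 3.3 yields $\liminf_j\|v_j\|\ge\|x^\dagger\|$, which implies (14). Lemma 3.2 completes the proof. □

**Remark 2** The usual argument works with a single iteration and needs $\|Jw_n-Jy_n\|/\lambda_n\to0$. In $L_p$, with $1<p<2$ and $q=p/(p-1)$, the estimate $\phi(y_n,w_n)=O(\alpha_n)$ only gives $\|Jw_n-Jy_n\|=O(\alpha_n^{1/q})$. That route requires $\alpha_n=o(\lambda_n^q)$, which contradicts (W2) for Hölder exponents $\nu\le1-2/q$. Working with blocks removes the dependence on $q$.

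For monotone operators, (W1) can be weakened considerably. The proof uses weighted averages, as in [5].

**Theorem 3.5** *Assume (A1)–(A5), (C1)–(C3) and (W2). Let $\mathcal F$ be monotone, let $\beta_n$ and $\theta_n$ be constant, and let $\alpha_n/\lambda_n$ be nonincreasing with limit $0$. Then $x_n\to x^\dagger$.*

*Proof* Here $q_n$ is constant and $\sum_n\lambda_n=\infty$. Put $s_j=(\alpha_{m_j}/\lambda_{m_j})^{1/4}$, and let $I_j$ be the shortest block starting at $m_j$ with $\sum_{I_j}\lambda_k\ge s_j^{-2}$. Then
$$\gamma_j\le s_j^4(s_j^{-2}+\lambda_1)=O(s_j^2).$$
For $\mathcal N=\{j:s_{j+1}<s_j-s_j^2\}$, telescoping gives $\sum_{j\in\mathcal N}\gamma_j<\infty$.

For $j\notin\mathcal N$, we have $\alpha_k=(1+o(1))s_j^4\lambda_k$ uniformly on $I_j$. Therefore $v_j=\gamma_j^{-1}\sum_{I_j}\alpha_ky_k\in C$ differs by $o(1)$ from the $\lambda_k$-weighted mean of the same points. Monotonicity and (13) give $\limsup_j\langle v_j-p,\mathcal Fp\rangle\le0$ for all $p\in C$. By Lemma 2.3, the weak cluster points of $\{v_j\}$ lie in $S$, so $\liminf_j\|v_j\|\ge\|x^\dagger\|$.

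If also $\sum_{I_j}D_k=O(\gamma_j)$, then $\max_{I_j}\|x_{k+1}-y_k\|\to0$. Convexity gives
$$\frac1{\gamma_j}\sum_{k\in I_j}\alpha_k\|x_{k+1}\|^2\ge\|v_j\|^2-o(1).$$
This proves (14), and Lemma 3.2 applies. □

### 3.2 Necessary conditions

Both counterexamples are built inside the given space $E$. Let $X\subset E^*$ be a subspace with basis $f_1,\dots,f_d$. We identify $X$ with $\mathbb R^d$, writing $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm inherited from $E^*$. Define
$$Qx=(\langle x,f_i\rangle)_{i=1}^d,\qquad H(u)=\tfrac12\|u\|^2\quad(u\in X).$$
Then
$$\langle x,u\rangle=Qx\cdot u,\qquad\nabla H(u)=QJ^{-1}u,\qquad\nabla H(u)\cdot u=\|u\|^2.\tag{18}$$
The map $\nabla H$ is Lipschitz and homogeneous. It is a homeomorphism of $\mathbb R^d$, because $H$ is strictly convex and has quadratic growth.

Suppose that $\Phi:\mathbb R^d\to\mathbb R^d$ is continuous and is the product of a monotone map and a positive function. Then $\Phi\circ Q:E\to X\subset E^*$ is pseudo-monotone and sequentially weakly continuous.

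The first obstruction comes from a weighted area that is almost preserved by the Tseng step and is *expanded* by the Mann step. Volume arguments in the dual variables have been used for learning dynamics in games [6], and the weight plays the role of a Dulac function.

**Theorem 3.6** *Let $\dim E\ge2$, assume (C1)–(C3), and let $\theta_n=0$. Suppose that*
$$\limsup_{n\to\infty}\frac{\sum_{k\le n}\alpha_k}{\sum_{k\le n}\lambda_k^2}>0.\tag{19}$$
*Let $C=E$, and let $X\subset E^*$ be any two-dimensional subspace. Then there is a Lipschitz, pseudo-monotone, sequentially weakly continuous operator with $S\ne\emptyset$ and the following property. For Lebesgue-almost every $u_1\in X$, the iterates starting at $x_1=J^{-1}u_1$ do not converge, even weakly, to a point of $S$.*

*Proof* Fix $\bar u\in X$ with $\|\bar u\|=1$, and put $\bar\xi=\nabla H(\bar u)$. Define
$$N(\xi)=\max\{\xi\cdot u:u\in X,\ \|u\|\le1\},\qquad g(t)=\min\{\max\{t,\tfrac12\},2\}^3.$$
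By (18), $N(\nabla H(u))=\|u\|$. With $\xi^\perp=(-\xi_2,\xi_1)$ and a small $\varepsilon>0$, set
$$\mathcal Fx=\varepsilon\,g(N(Qx))\,(Qx-\bar\xi)^\perp.$$
This operator is Lipschitz, pseudo-monotone and sequentially weakly continuous, and $S=Q^{-1}(\bar\xi)\ne\emptyset$.

Put $V(u)=g(\|u\|)(\nabla H(u)-\bar\xi)^\perp$, which is a Lipschitz map. Let $\tau_n=\varepsilon\lambda_n$ and $\tau_n'=\beta_n\tau_n/(1-\alpha_n)\le\tau_n$. The points $u_n=Jx_n$ stay in $X$ and satisfy $u_{n+1}=T_n(u_n)$, where
$$T_n=(1-\alpha_n)\widetilde T_n,\qquad\widetilde T_n(u)=u-\tau_n'V(v),\qquad v=u-\tau_nV(u).$$
For small $\varepsilon$, the maps $u\mapsto v$ and $T_n$ are bi-Lipschitz homeomorphisms of $X$ for every $n$.

Let $U=\{u\in X:\|u-\bar u\|\le1/4\}$ and $\psi(u)=3\log\|u\|$, and consider the measure
$$d\mathfrak m=e^{-\psi(u)}du=\|u\|^{-3}du.$$
The gradient $\nabla\psi$ is Lipschitz on the ball $U'=\{u:\|u-\bar u\|<1/2\}$. The derivative of $\nabla H$ exists and is symmetric almost everywhere, so $(\nabla H)^\perp$ has zero divergence. Hence
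$$\operatorname{div}V=\nabla\psi\cdot V\quad\text{almost everywhere in }U'.$$
For small $\varepsilon$, the points $v$ and $\widetilde T_n(u)$ lie in $U'$ whenever $u\in U$. For almost every $u\in U$, we obtain
$$\log\det D\widetilde T_n(u)=-\tau_n'\nabla\psi(v)\cdot V(v)+O(\tau_n^2),$$
$$\psi(\widetilde T_n(u))-\psi(u)=-\tau_n'\nabla\psi(v)\cdot V(v)+O(\tau_n^2).$$
The constants are independent of $n$, $u$ and $\varepsilon$.

The first-order terms agree, so the Jacobian of $\widetilde T_n$ with respect to $\mathfrak m$ is $\exp(O(\tau_n^2))$ on $U$. Multiplication by $1-\alpha_n$ multiplies $\mathfrak m$ by $(1-\alpha_n)^{2-3}\ge e^{\alpha_n}$. The change of variables formula for Lipschitz maps [8] therefore gives a constant $K$, independent of $n$ and $\varepsilon$, such that
$$\mathfrak m(T_nY)\ge\exp(\alpha_n-K\varepsilon^2\lambda_n^2)\,\mathfrak m(Y)\quad\text{for all Borel sets }Y\subset U.\tag{20}$$

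Choose $\varepsilon$ so that $2K\varepsilon^2$ is smaller than the upper limit in (19). Then $\sum_{k\le n}(\alpha_k-K\varepsilon^2\lambda_k^2)$ exceeds $\frac12\sum_{k\le n}\alpha_k$ infinitely often, so it is unbounded above.

Let $Y_m\subset U$ be the compact set of states at time $m$ whose forward orbits remain in $U$. By (20), for every $n\ge m$,
$$\mathfrak m(Y_m)\exp\sum_{k=m}^n(\alpha_k-K\varepsilon^2\lambda_k^2)\le\mathfrak m(U)<\infty.$$
Thus $Y_m$ is a null set, and so is its preimage under $T_{m-1}\circ\dots\circ T_1$. For almost every $u_1$, the sequence $\{u_n\}$ therefore lies outside $U$ infinitely often. Weak convergence of $\{x_n\}$ to a point of $S$ would give $\nabla H(u_n)=Qx_n\to\bar\xi$, and hence $u_n\to\bar u$, a contradiction. □

The second obstruction comes from oscillations of size $\varrho(M\lambda_n)$ around a segment of solutions. They produce a drift of order $\varrho(M\lambda_n)^2$ along that segment.

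**Theorem 3.7** *Let $\dim E\ge3$, assume (C1)–(C3), and let $\theta_n=0$. Suppose that, for some $M>0$,*
$$\limsup_{n\to\infty}\frac{\sum_{k\le n}\varrho(M\lambda_k)^2}{\sum_{k\le n}\alpha_k}>0.\tag{21}$$
*Then there are a problem satisfying (A1)–(A5) and a starting point for which $x_n\not\to x^\dagger$. The operator is sequentially weakly continuous and satisfies $\|\mathcal Fx-\mathcal Fy\|\le L\omega(\|x-y\|)$ on $E$ for some $L$.*

*Proof* Fix the following constants, which depend only on $a$:
$$g_0=\frac{12}a,\qquad\varepsilon=\frac1{64g_0^3},\qquad c_0=\frac{a\varepsilon}{4096\,g_0}.$$
By Lemma 2.4(ii), we may enlarge $M$ until the upper limit in (21) exceeds $4/c_0$. Put $L_0=g_0M$ and $\varrho_n=\varrho(M\lambda_n)$.

**Step 1: coordinates.** Take a three-dimensional subspace $X\subset E^*$. The map $\nabla H$ is a Lipschitz surjection. By Rademacher's theorem and the area formula [8], it has an invertible derivative on a set of positive measure. Choose a nonzero point at which this derivative is also symmetric. It is then positive definite, since $H$ is convex.

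Choose a basis of $X$ that is orthonormal for this Hessian, with $f_1$ on the ray through the chosen point. In these coordinates, homogeneity gives $D\nabla H(e_1)=I$ and $\nabla H(e_1)=e_1$, so $\|f_1\|=1$. Write $\mathbb R^3=\mathbb R\times\mathbb C$, and let $\Lambda$ be a Lipschitz constant of $\nabla H$. Then
$$|\partial_1H(t,\zeta)-t|\le\Lambda|\zeta|,\qquad\nabla H(t,\zeta)=(t,\zeta)+o(|\zeta|).\tag{22}$$
The first estimate holds everywhere. The second holds as $\zeta\to0$, uniformly for $t\ge1$.

**Step 2: the problem.** Let $P$ be the Euclidean projection onto the unit ball of $\mathbb R^3$. For $\xi=(s,\chi)\in\mathbb R\times\mathbb C$, define
$$G(\xi)=\varepsilon(P\xi-e_1)+(0,i\chi),\qquad\Phi(\xi)=L_0\,\omega(|G(\xi)|)\frac{G(\xi)}{|G(\xi)|},$$
with $\Phi=0$ where $G=0$. The map $G$ is monotone and Lipschitz. Set
$$\mathcal F=\Phi\circ Q,\qquad C=\{x\in E:2\le\langle x,f_1\rangle\le3\}.$$
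Then $\mathcal F$ is bounded, pseudo-monotone and sequentially weakly continuous.

To check its modulus, write $\hat v=v/|v|$. If $|v|\ge|v'|>0$, then $|v'||\hat v-\hat v'|\le|v-v'|$. Subadditivity and concavity give
$$\big|\omega(|v|)\hat v-\omega(|v'|)\hat v'\big|\le\omega(|v-v'|)+\omega(|v'|)|\hat v-\hat v'|\le3\omega(|v-v'|).$$
So $\mathcal F$ has the required modulus. It vanishes at $J^{-1}(2f_1)$, which is the point of least norm in $C$. Therefore $x^\dagger=J^{-1}(2f_1)$.

Write $V=\Phi\circ\nabla H=(V_1,V_\perp)$. By (22), uniformly for $t\in[3/2,4]$ as $\zeta\to0$,
$$G(\nabla H(t,\zeta))=\Big(-\big(\tfrac{\varepsilon}{2t^2}+o(1)\big)|\zeta|^2,\ \big(i+\tfrac\varepsilon t+o(1)\big)\zeta\Big).$$
For small $\zeta\ne0$, the norm of this vector is $k|\zeta|$ with $1\le k\le1+\varepsilon^2/4$. Also $\omega(k|\zeta|)/(k\omega(|\zeta|))\in[1/k,1]$. Hence there is $\eta\in(0,1/(8\Lambda))$ such that, for $t\in[3/2,4]$ and $0<|\zeta|\le2\eta$,
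$$V_\perp(t,\zeta)=L_0\frac{\omega(|\zeta|)}{|\zeta|}\,\sigma\zeta,\qquad-V_1(t,\zeta)\ge\frac{\varepsilon L_0}{64}\,\omega(|\zeta|)|\zeta|.\tag{23}$$
Here $\sigma=\sigma(t,\zeta)\in\mathbb C$ satisfies $|\sigma-i|\le\varepsilon$ and $\operatorname{Re}\sigma\ge\varepsilon/8$.

**Step 3: the iteration.** By Lemma 2.2, $J\Pi_CJ^{-1}u=u+\tau e_1$ for $u\in X$. Here $\tau=0$ if $\partial_1H(u)\in[2,3]$. Otherwise $\tau$ is the unique number for which $\partial_1H(u+\tau e_1)$ is the nearer endpoint of $[2,3]$. It depends continuously on $u$, since $\partial_1H$ is continuous and strictly increasing in its first variable. Moreover, $\tau\ge0$ when $\partial_1H(u)\le3$.

Thus an orbit with $Jx_1\in X$ has $Jx_n=u_n=(t_n,\zeta_n)$ and $Jy_n=u_n'=(t_n',\zeta_n')$ in $X$, with
$$u_n'=u_n-\lambda_nV(u_n)+\tau_ne_1,\qquad u_{n+1}=(1-\alpha_n)u_n+\beta_n\tau_ne_1-\beta_n\lambda_nV(u_n').\tag{24}$$

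Each map $u_n\mapsto u_{n+1}$ is onto $X$. Indeed, dropping the index, the preimages of $(t^*,\zeta^*)$ are the solutions of the fixed-point equations
$$\zeta=\frac{\zeta^*+\beta\lambda V_\perp(u')}{1-\alpha},\qquad t=\frac{t^*-\beta t'+\beta\lambda(V_1(u')-V_1(u))}{1-\alpha-\beta}.$$
The first right-hand side is bounded, because $V$ is bounded. For bounded $\zeta$, the second is bounded by (22), because $\partial_1H(u')\in[2,3]$. Brouwer's theorem on a large cylinder gives a solution. Consequently, any state in $X$ can be reached at any given time by a suitable choice of $x_1$.

**Step 4: persistent oscillation.** Let $Z=\{(t,\zeta):3/2\le t\le4,\ 0<|\zeta|\le\eta\}$. We claim that there is $n_1$ such that, for $n\ge n_1$ and $u_n\in Z$, we have $u_{n+1}\in Z$ and
$$|\zeta_{n+1}|\ge\begin{cases}2|\zeta_n|&\text{if }|\zeta_n|\le\varrho_n,\\|\zeta_n|/(4g_0)&\text{if }|\zeta_n|>\varrho_n.\end{cases}\tag{25}$$

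For large $n$ we have $|\zeta_n'|\le2\eta$, and then $t_n'\in[7/4,13/4]$ by (22). Put $g=L_0\lambda_n\omega(|\zeta_n|)/|\zeta_n|$ and $\sigma=\sigma(u_n)$. Then $\zeta_n'=(1-g\sigma)\zeta_n$, and
$$|1-g\sigma|\ge(1-\varepsilon)|1-ig|\ge\tfrac12.$$
Define $g'$ and $\sigma'$ in the same way at $u_n'$. The monotonicity of $\omega(t)$ and $\omega(t)/t$ gives
$$|\zeta_n'|\ge\tfrac12|\zeta_n|,\qquad g'\le2g,\qquad g'|\zeta_n'|\ge\tfrac12g|\zeta_n|.\tag{26}$$
By (24),
$$\zeta_{n+1}/\zeta_n=1-\alpha_n-\beta_ng'\sigma'(1-g\sigma).\tag{27}$$

By Lemma 2.4(i), $|\zeta_n|\le\varrho_n$ is equivalent to $g\ge g_0$. In that case (26) gives
$$\beta_ng'|\sigma'||\zeta_n'|\ge\tfrac14ag_0|\zeta_n|=3|\zeta_n|,$$
so $|\zeta_{n+1}|\ge2|\zeta_n|$.

Suppose instead that $g<g_0$. Since $|\sigma\sigma'+1|\le3\varepsilon$, the right-hand side of (27) differs from $1-\beta_ng'(g+i)$ by at most
$$\alpha_n+2g_0(\varepsilon+3g_0\varepsilon)\le\alpha_n+\frac1{8g_0}.$$
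The distance from $1$ to the line $\mathbb R(g+i)$ is $(1+g^2)^{-1/2}\ge1/(2g_0)$. This proves (25) once $\alpha_n\le1/(8g_0)$. In particular, $\zeta_{n+1}\ne0$.

It remains to verify the other bounds defining $Z$. Uniformly on $Z$,
$$t_{n+1}=(1-\beta_n)t_n+\beta_nt_n'+o(1).$$
This lies in $[3/2,4]$ for large $n$, because $\beta_n\ge a$. If $|\zeta_n|\le\eta/2$, then $|\zeta_{n+1}|\le\eta/2+\lambda_n\sup|V|\le\eta$ for large $n$.

If $|\zeta_n|\ge\eta/2$, then $g$ and $g'$ tend to zero uniformly. For large $n$, the number $\sigma'(1-g\sigma)$ has real part at least $\varepsilon/16$ and absolute value at most $2$. Hence (27) gives
$$|\zeta_{n+1}/\zeta_n|^2\le1-\tfrac18(1-\alpha_n)\varepsilon\beta_ng'+4(\beta_ng')^2\le1.$$
The claim follows.

**Step 5: drift.** By Step 3, choose $x_1$ so that $u_{n_1}\in Z$. By (25), $|\zeta_n|$ at least doubles until it exceeds $\varrho_n$. Since $\{\varrho_n\}$ is nonincreasing, (25) then gives $|\zeta_n|\ge\varrho_n/(4g_0)$ at all later times. For these $n$,
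$$|\zeta_n'|\ge\frac{\varrho_n}{8g_0},\qquad L_0\lambda_n\omega(|\zeta_n'|)\ge\frac{L_0\lambda_n\omega(\varrho_n)}{8g_0}=\frac{\varrho_n}8.$$
By (23), $-\beta_n\lambda_nV_1(u_n')\ge c_0\varrho_n^2$.

Suppose that $x_n\to x^\dagger$. Then $\partial_1H(u_n-\lambda_nV(u_n))\to2$, so $\tau_n\ge0$ eventually. The first coordinate of (24) yields
$$t_{n+1}-t_n\ge c_0\varrho_n^2-4\alpha_n$$
for large $n$. Since $\{t_n\}$ is bounded and $\sum_n\alpha_n=\infty$, the upper limit in (21) is at most $4/c_0$. This contradicts the choice of $M$. □

A *schedule* is a pair $(\{\alpha_n\},\{\lambda_n\})$ satisfying (C1) and (C3). Call it *$\omega$-admissible in $E$* if Algorithm 1 converges strongly to $x^\dagger$ for every problem satisfying (A1)–(A5), all parameters satisfying (C2), and all starting points.

**Corollary 3.8** *Let $\dim E\ge3$. Every $\omega$-admissible schedule satisfies*
$$\sum_{k\le n}\alpha_k=o\Big(\sum_{k\le n}\lambda_k^2\Big),\qquad\sum_{k\le n}\varrho(M\lambda_k)^2=o\Big(\sum_{k\le n}\alpha_k\Big)\quad\text{for all }M>0.\tag{28}$$
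*If $\alpha_n/\lambda_n^2$ and, for each $M>0$, $\varrho(M\lambda_n)^2/\alpha_n$ have limits in $[0,\infty]$, then the schedule is $\omega$-admissible if and only if (W1) and (W2) hold.*

*Proof* Apply Theorems 3.6 and 3.7 with $\theta_n=0$ and $\beta_n=(1-\sup_k\alpha_k)/2$ to obtain (28). Since $\sum_n\alpha_n=\infty$, a nonzero limit of either ratio contradicts (28). The converse is Theorem 3.4. □

**Corollary 3.9**

(i) *Take $\alpha_n=\lambda_n^2=1/(n+1)$ and constant $\beta_n,\theta_n$ satisfying (C2). Then $x_n\to x^\dagger$ for every solvable VIP with a uniformly continuous monotone operator.*

(ii) *Let $\dim E\ge3$ and $\theta_n=0$. For every choice of the other sequences satisfying (C1)–(C3), there are a solvable VIP and a starting point for which $x_n\not\to x^\dagger$. The operator can be taken uniformly continuous, pseudo-monotone and sequentially weakly continuous.*

*Proof* Part (i) follows from Remark 1, Lemma 2.4(iii) and Theorem 3.5.

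For (ii), Theorem 3.6 applies if (19) holds. Otherwise the positive numbers
$$d_n=\sup_{m\ge n}\Big(\frac{\sum_{k\le m}\alpha_k}{\sum_{k\le m}\lambda_k^2}\Big)^{1/2}$$
are nonincreasing and tend to zero. The function
$$\omega(t)=\min\Big\{d_1,\ \inf_m\big(d_m+t/\lambda_m\big)\Big\}$$
is a modulus. Considering $m\le n$ and $m>n$ separately shows that $\omega(d_n\lambda_n)\ge d_n$. Hence $\varrho(\lambda_n)\ge d_n\lambda_n$, and
$$\sum_{k\le n}\varrho(\lambda_k)^2\ge d_n^2\sum_{k\le n}\lambda_k^2\ge\sum_{k\le n}\alpha_k.$$
Theorem 3.7 now supplies the required problem. □

## 4 Illustrations

**Example 4.1** Let $\dim E\ge3$, $\alpha_n=(n+1)^{-s}$ and $\lambda_n=(n+1)^{-r}$, where $0<s\le1$ and $r>0$. For $0<\nu\le1$, Corollary 3.8 shows that this schedule is $\omega_\nu$-admissible exactly when
$$(1-\nu)s<2r<s.$$
No such pair of powers serves all Hölder exponents.

**Example 4.2** The schedule
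$$\lambda_n=\frac1{\sqrt n},\qquad\alpha_n=\frac1{n\log(n+2)}$$
satisfies (W1) and (W2) for every $\omega_\nu$ with $0<\nu\le1$. Under (A1), (A2), (A4), (A5) and (C2), it gives strong convergence for every Hölder operator. It uses no linesearch, and needs neither the Hölder exponent and constant nor the constants $c,\kappa$ of the space.

**Example 4.3** The problem in [16, Example 4.4] has $E=L_{5/4}([0,1])$, a closed ball as feasible set, and $\mathcal Fx=4Jx+f$ for a fixed $f\in E^*$. The duality mapping of this space is $1/4$-Hölder on the unit ball (see [2]). By homogeneity, $\mathcal F$ satisfies (A3) with $\omega_{1/4}$.

This operator is monotone. With the powers of Example 4.1 and constant $\beta_n,\theta_n$ satisfying (C2), Theorem 3.5 gives strong convergence whenever $3s/8<r<s$.

**Example 4.4** In the Euclidean plane, the operator of Theorem 3.6 has the unique solution $\bar u$, and near that point it is
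$$\mathcal Fx=\varepsilon|x|^3(x-\bar u)^\perp.$$
Consider the classical iterative regularization
$$x_{n+1}=x_n-\lambda_n\big(\mathcal Fx_n+(\alpha_n/\lambda_n)x_n\big)$$
under (C1) and (C3). The proof of Theorem 3.6 applies with $v=u$ and $\tau_n'=\tau_n/(1-\alpha_n)=O(\tau_n)$. If $\lambda_n^2=O(\alpha_n)$ and $\varepsilon$ is small, the iterates fail to converge to the solution from almost every starting point. Thus the convergence of exact regularized solutions for pseudo-monotone problems [17] does not carry over to this iteration.

## 5 Conclusions

For prescribed nonincreasing step-sizes tending to zero, the Mann weights in (3) are restricted from both sides. Pseudo-monotonicity sets the upper scale $\lambda_n^2$, and the modulus of continuity sets the lower scale $\varrho(M\lambda_n)^2$. Under (A1)–(A5), weights lying between these scales in the sense of (W1) and (W2) give strong convergence in every 2-uniformly convex and uniformly smooth space. In dimension at least three, this criterion is exact for schedules whose ratios have limits.

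For irregular schedules, a gap remains between the termwise conditions and the necessary conditions (28). The counterexamples have zero inertia, so we have not proved necessity for a fixed positive inertial factor. Our theorems make no assertion about the convergence of the adaptive rule of [16].
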